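# Optimal Convergence Rates of Computable Posteriors under Exchangeable Priors in High-dimensional DAG Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which posterior convergence rates are compatible with polynomial-time computation in sparse Gaussian directed acyclic graph (DAG) models. The ordering is known, the eigenvalues are bounded, each vertex has at most $s_0$ parents, and no beta-min condition is imposed. Suppose that $p$ is a power of $n$, that $s_0=\lfloor n^\zeta\rfloor$ with $0<\zeta<1/4$, and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The minimax rate for the Cholesky factor in the matrix $\ell_\infty$ norm is then $s_0\sqrt{\log p/n}$. We prove that, among priors exchangeable within rows whose posterior keeps the noise variance in a bounded range, the best rate of a posterior that can be sampled in polynomial time is $s_0\log p/\sqrt n$. The lower bound holds for data drawn from the model, with condition number arbitrarily close to one. The upper bound is attained by a Laplace prior on a lattice, for which we give a polynomial-time sampler whenever $p\ge n$ and $s_0\log p\le cn$. In the regime of the lower bound, the empirical sparse Cholesky posterior is also intractable, even if only its inclusion probabilities are wanted.

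*MSC subject classifications:* Primary 62F15; secondary 62C20, 68Q17.

*Keywords:* DAG model, Cholesky factor, posterior convergence rate, exchangeable prior, computational complexity.

## 1. Introduction

When variables outnumber observations, their dependence can be learned only under structural restrictions. For ordered variables, a natural restriction is that the Cholesky factor of the precision matrix is sparse. This defines a Gaussian DAG model, in which each variable follows a sparse regression on its predecessors.

The statistical behavior of posteriors in this model is well understood. Cao, Khare and Ghosh (2019) proved selection consistency for DAG-Wishart priors. Lee, Lee and Lin (2019) introduced the empirical sparse Cholesky (ESC) prior and showed that a version of it attains the minimax rate under bounded eigenvalues, without a beta-min condition. In linear regression the corresponding rate is attained by spike-and-slab priors (Castillo, Schmidt-Hieber and van der Vaart, 2015), empirical priors (Martin, Mess and Walker, 2017) and heavy-tailed shrinkage priors (Song and Liang, 2023). The ordinary Laplace prior gives a log-concave posterior, but Castillo et al. (2015) showed that this posterior does not contract at the sparse rate.

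Less is known about computation. The rapid mixing results of Yang, Wainwright and Jordan (2016) and Zhou and Chang (2023) rely on signal strength conditions that make the posterior concentrate on one model. Without such conditions, Montanari and Wu (2024) gave a sampler for $n$ proportional to $p$. Kumar, Sarkar, Tian and Zhu (2025, 2026) sampled spike-and-slab posteriors with $n\ll p$, for designs that are nearly isometric on sparse vectors.

Existing negative results concern adversarial data (Natarajan, 1995; Tosh and Dasgupta, 2019), ill-conditioned designs (Zhang, Wainwright and Jordan, 2014) or particular Markov chains (Bandeira, Maillard, Nickl and Wang, 2023). They leave open whether a minimax posterior can be computed on typical data, under the same assumptions that make it minimax.

This paper has three main results.

First, let $p$ be a power of $n$ and $s_0=\lfloor n^\zeta\rfloor$ with $0<\zeta<1/4$. Consider any prior that is exchangeable within rows. If its posterior contracts within a small constant multiple of $s_0\log p/\sqrt n$ and keeps the noise variance in a bounded range, then it cannot be sampled in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No further assumption is made on the form of the prior.

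Second, in the same regime, the ESC posterior is intractable. This needs a separate argument because the ESC prior is not exchangeable.

Third, the barrier is sharp up to a constant. Under bounded eigenvalues, $p\ge n$ and $s_0\log p\le cn$, a lattice Laplace prior contracts at the rate $s_0\log p/\sqrt n$ and can be sampled in polynomial time.

The Lasso point estimator attains the minimax rate in polynomial time (Bickel, Ritov and Tsybakov, 2009). The extra factor $\sqrt{\log p}$ is therefore a cost of computing a posterior, and is absent from point estimation.

Section 2 introduces the model, the priors and the notion of computability. Section 3 states the results. The proofs follow the references.

## 2. Preliminaries

### 2.1. Norms and Notations

For a vector, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the usual norms, and $\|\cdot\|_0$ counts nonzero entries. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row, and $\|\cdot\|_{\max}$ is the largest absolute entry. The independence number of a graph $G$ is $\operatorname{ind}(G)$. All asymptotic statements refer to $n\to\infty$ with $p\ge n$.

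### 2.2. Gaussian DAG Models and Parameter Class

We observe $n$ independent draws from $N_p(0,\Omega_0^{-1})$, where
$$\Omega_0=(I_p-A_0)^TD_0^{-1}(I_p-A_0),$$
$A_0$ is strictly lower triangular and $D_0=\operatorname{diag}(d_{0j})$. Let $\tilde X_j$ be the $j$th column of the data matrix $\mathbf X_n$. Let $Z_j$ consist of the first $j-1$ columns, and let $a_{0j}\in\mathbb R^{j-1}$ hold the free entries of row $j$ of $A_0$. Then
$$\tilde X_j=Z_ja_{0j}+e_j,\qquad e_j\sim N_n(0,d_{0j}I_n),$$
with $e_j$ independent of $Z_j$.

For $0<\epsilon_0<1$ and $s_0\ge1$, the class $\mathcal U=\mathcal U(\epsilon_0,s_0)$ is defined by two conditions.

**(A1)** The eigenvalues of $\Omega_0$ lie in $[\epsilon_0,\epsilon_0^{-1}]$.

**(A2)** $\max_j\|a_{0j}\|_0\le s_0$.

This is the class without a beta-min condition in Lee et al. (2019), who take $\epsilon_0<1/2$. Their Theorems 3.4 and 3.5 give the minimax rate $s_0\sqrt{\log p/n}$ for $\|A-A_0\|_\infty$ when $s_0\log p=o(n)$ and $s_0\le p^\beta$ with $\beta<1$. Condition (A1) implies $d_{0j}\in[\epsilon_0,\epsilon_0^{-1}]$.

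### 2.3. Priors and $\alpha$-posteriors

Fix $\alpha\in(0,1]$. The $\alpha$-posterior for a prior $\Pi$ on $(A,D)$ is
$$\pi_\alpha(dA,dD\mid\mathbf X_n)\propto\prod_{j=1}^p d_j^{-\alpha n/2}\exp\Big\{-\frac{\alpha}{2d_j}\|\tilde X_j-Z_ja_j\|_2^2\Big\}\,\Pi(dA,dD).$$
The ordinary posterior has $\alpha=1$.

We call $\Pi$ *exchangeable* if it is unchanged when the entries of any one row $a_j$ are permuted. It may depend on $(n,p,s_0,\epsilon_0)$, and it may be improper if the posterior is proper. It may also depend on the data, provided the invariance holds for each data set. This covers priors with independent identically distributed coefficients, their hierarchical mixtures, and their empirical Bayes versions.

The ESC prior is centered at least squares estimates. For $\alpha<1$, its posterior for the support $S$ of $a_j$ is
$$\pi_\alpha(S\mid\mathbf X_n)\propto\binom{j-1}{|S|}^{-1}\Big(c_1p^{c_2}\sqrt{1+\alpha/\gamma}\Big)^{-|S|}\Big(\mathrm{RSS}_S+\frac{2\nu_0'}{\alpha}\Big)^{-(\alpha n+\nu_0)/2},\quad |S|\le R_j. \tag{1}$$
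Here $\mathrm{RSS}_S$ is the residual sum of squares of $\tilde X_j$ on the columns in $S$, and $R_j$ is of order $n/\log p$. We fix $c_1,\gamma>0$, $c_2\ge2$ and $\nu_0,\nu_0'\ge0$. The case $\nu_0'>0$ is the modified ESC prior of Lee et al. (2019, Theorem 3.4).

The *lattice Laplace prior* with constants $h,\Lambda>0$ makes all parameters independent, with
$$\Pi\big(a_{jl}=kh/\sqrt n\big)\propto e^{-\lambda h|k|}\quad(k\in\mathbb Z),\qquad\lambda=\Lambda\log p,\qquad d_j^{-1}\sim\mathrm{Unif}[\epsilon_0,\epsilon_0^{-1}]. \tag{2}$$
It is proper and exchangeable, and it depends on neither the data nor $s_0$.

### 2.4. Computable Posteriors

An algorithm may use random bits and read the binary expansions of the data. Polynomial time means polynomial in $np$.

A posterior is *weakly samplable over* $\mathcal U$ if some polynomial-time algorithm has the following property. For all large $n$ and every $\Omega_0\in\mathcal U$, its output $a'$ can be coupled, given the data, with a posterior draw of the last row $a_p$ so that
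$$\mathbb P\big(\|a'-a_p\|_{\max}\le n^{-1/2}\big)\ge1/2.$$
The probability includes the randomness of the data. Thus the algorithm may ignore atypical data sets and may err by about one standard error in every coordinate.

## 3. Main Results

The lower bounds use the following regime.

**Condition (R).** $p=n^\kappa$ and $s_0=\lfloor n^\zeta\rfloor$, for a fixed integer $\kappa\ge1$ and a fixed rational $\zeta\in(0,1/4)$.

### 3.1. A Computational Barrier for Exchangeable Priors

**Theorem 3.1 (Fast contraction implies intractability).** *For every $\alpha\in(0,1]$ and $\epsilon_0\in(0,1)$ there is a constant $c_*>0$ with the following property. Assume Condition (R), and consider any sequence of exchangeable priors such that*
$$\sup_{\Omega_0\in\mathcal U}\mathbb E_0\,\pi_\alpha\Big(\|a_p-a_{0p}\|_1>c_*\frac{s_0\log p}{\sqrt n}\ \text{ or }\ d_p\notin\Big[\frac{\epsilon_0}2,\frac2{\epsilon_0}\Big]\ \Big|\ \mathbf X_n\Big)=o(1). \tag{3}$$
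*If the posterior is weakly samplable over $\mathcal U$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Condition (3) holds whenever the posterior attains the minimax rate and is consistent for $d_p$. The proof uses only models with $d_{0p}=1$, so it also applies when the variance is known. These models also satisfy the column sparsity condition (A4) of Lee et al. (2019).

Continuous shrinkage priors are often proposed as a computationally easier alternative to spike-and-slab priors. By Theorem 3.1, an exchangeable shrinkage prior that attains the minimax rate over $\mathcal U$ meets the same obstruction. Since $\epsilon_0$ may be arbitrarily close to one, sampling guarantees for nearly isometric designs, such as those of Kumar et al. (2025), cannot extend for such priors to any fixed bound on the condition number greater than one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 3.1.** To see the mechanism, measure coefficients in units of $n^{-1/2}$. Moving a value $t$ from a coordinate with signal $z$ to a null coordinate loses about $zt$ in log-likelihood. There are about $p$ null coordinates, and the prior is indifferent to the move. Nonnegligible values must therefore be at least of order $(\log p)/z$. A posterior that detects signals with $z\ll\log p$ has to make discrete choices whose size far exceeds the noise. Weak correlations can couple these choices into an independent set problem.

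### 3.2. The Empirical Sparse Cholesky Posterior

**Theorem 3.2 (Intractability of the ESC posterior).** *Assume Condition (R), $\epsilon_0,\alpha\in(0,1)$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider (1) with $j=p$. There is a universal constant $\rho_0>0$ such that no polynomial-time algorithm does either of the following for all large $n$ and all $\Omega_0\in\mathcal U$:*

1. *draw a set whose law is at expected total variation distance at most $1/2$ from (1);*
2. *approximate all inclusion probabilities $\pi_\alpha(l\in S\mid\mathbf X_n)$ within $\rho_0$, with probability at least $3/4$.*

Lee et al. (2019) estimate these inclusion probabilities by a Metropolis–Hastings algorithm. Theorem 3.2 rules out a polynomial-time guarantee over $\mathcal U$ for that algorithm and for any replacement. The hard models have coefficients of order $\sqrt{\log p/n}$ that lie below their beta-min threshold. The result is therefore consistent with the mixing bounds of Yang et al. (2016).

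### 3.3. A Computable Posterior Attaining the Barrier

**Theorem 3.3 (Lattice Laplace posterior).** *For every $\alpha\in(0,1]$ and $\epsilon_0\in(0,1)$ there are positive constants $h,\Lambda,c,C^*$ and a polynomial-time algorithm with the following property. Suppose $p\ge n$ and $s_0\log p\le cn$, and use the prior (2). With $\mathbb P_0$-probability $1-o(1)$, uniformly over $\mathcal U$,*
$$\pi_\alpha\Big(\|A-A_0\|_\infty>C^*\frac{s_0\log p}{\sqrt n}\ \Big|\ \mathbf X_n\Big)\le p^{-9},$$
*and the law of the algorithm's output is within total variation distance $p^{-2}$ of the posterior law of $A$. Neither the prior nor the algorithm uses $s_0$.*

The theorem needs no beta-min or irrepresentable condition, and it allows any fixed condition number. Together with Theorem 3.1 it identifies the optimal rate.

**Corollary 3.4.** *Assume Condition (R) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider the exchangeable priors whose posteriors are weakly samplable over $\mathcal U$ and concentrate, uniformly over $\mathcal U$, on $d_p\in[\epsilon_0/2,2/\epsilon_0]$. Their optimal uniform contraction rate for $\|A-A_0\|_\infty$ is $s_0\log p/\sqrt n$.*

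We now describe the sampler for row $j$, given $d_j$. Put $\theta=\sqrt n\,a_j$, $X=\sqrt{\alpha/(nd_j)}\,Z_j$ and $y=\sqrt{\alpha/d_j}\,\tilde X_j$. Define
$$F(\theta)=\tfrac12\|y-X\theta\|_2^2+\lambda\|\theta\|_1,\qquad r(\theta)=X^T(y-X\theta).$$
The conditional posterior is proportional to $e^{-F}$ on $h\mathbb Z^{j-1}$.

1. Find $\tilde\theta\in\mathbb R^{j-1}$ with $F(\tilde\theta)\le\min F+1$. Set $T=\hat T=\{l:|r_l(\tilde\theta)|>\lambda/2\}$.
2. Repeat the following $n+1$ times.
   - Starting from $\theta=0$, run $Cn^2$ random-scan Gibbs updates on the coordinates in $T$.
   - Replace $T$ by $\hat T\cup\{l:|r_l(\theta)|>\lambda/2\}$.
3. Return the last $\theta$.

The variance $d_j$ is drawn beforehand by one-dimensional numerical integration, as described in Section 6.

The lattice makes every nonzero coefficient cost a power of $p$, which suppresses null coordinates. Its spacing is below the noise level, so the active coordinates behave much as under a log-concave law. We prove this using the Gaussian decomposition of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to sparse regression. The spectral gap argument follows Eldan, Koehler and Zeitouni (2022) and Chen and Eldan (2022).

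**Remark 3.2.** Some restriction on the prior is needed in Theorem 3.1, since a data-dependent point mass at the Lasso estimate is both minimax and computable. The lower bounds concern typical data under a least favorable $\Omega_0$. They make no claim about parameters drawn from the prior.

## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* **237** 123–134.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* **381**.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276** 2582–2588.

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proc. ICALP*.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37** 1705–1732.

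Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Ann. Statist.* **47** 319–348.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *Proc. FOCS*.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* **182** 1035–1051.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. *Proc. COLT*.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

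Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Ann. Statist.* **47** 3413–3437.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* **23** 1822–1847.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24** 227–234.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* **66** 409–442.

Tosh, C. and Dasgupta, S. (2019). The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *Proc. COLT*.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

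Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* **51** 1058–1085.

---

# Supplementary Material: Proofs

## 4. Proof of Theorem 3.1

We use the following known result (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

**(IS)** There is $\rho\in(0,1)$ such that it is NP-hard to approximate $\operatorname{ind}(G)$ within additive error $\rho N$ for 3-regular graphs $G$ on $N$ vertices.

The additive form follows from the usual multiplicative one because $\operatorname{ind}(G)\ge N/4$.

Take $\rho$ rational and fix a rational $\epsilon\in(0,(1-\epsilon_0)/4]$. Set
$$\delta=\frac{\rho}{600},\qquad\tau=\epsilon\delta,\qquad b_0=\delta^{-2},\qquad W=\Big\lceil\frac2{\alpha\epsilon_0}\Big\rceil,\qquad K=\frac{6W}{\epsilon\delta^2},$$
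$$c_*=\frac1{200WKb_0},\qquad J=\Big\lfloor\frac{\log p}{16WKb_0^2}\Big\rfloor.$$
Let $G$ be 3-regular with $N$ vertices, where $N$ is large. Choose the smallest $n$ with $J\ge1$ and $s_0\ge10JN$. As $n$ increases by one, $s_0$ increases by at most one and $J$ does not decrease. Hence $s_0=10JN$. Both $n$ and $p$ are polynomial in $N$.

### 4.1. The model

For each level $i=1,\dots,2J$, set aside two *groups* of predictors of the last variable:

- a *reservoir* $V_i$ of size $4N$;
- a *block* $B_i$ of size $N$, carrying a copy of $G$.

These $s_0$ predictors are the *signal* coordinates. The other predictors are *null*. Put $z_l=ib_0$ for $l\in V_i\cup B_i$, and $z_l=0$ for null $l$. Let $\mathsf G$ be the adjacency matrix of the union of the copies of $G$, padded with zeros.

The covariance $\Sigma$ of the predictors is block diagonal. It equals $I+\tau\mathsf G$ on the signal coordinates and $(1-2\epsilon)I$ on the null coordinates. Set
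$$\theta_0=\Sigma^{-1}z,\qquad a_{0p}=\theta_0/\sqrt n,\qquad d_{0p}=1.$$
Thus $\theta_{0l}=z_l$ on reservoirs and $\theta_{0l}=z_l/(1+3\tau)$ on blocks.

The spectrum of $\Sigma$ lies in $[1-2\epsilon,1+\epsilon]$ and $\|a_{0p}\|_2\to0$, so (A1) holds. Only $s_0+1$ vertices can be incident to an edge, so (A2) holds.

Write $\theta=\sqrt n\,a_p$, $\hat\Sigma=Z_p^TZ_p/n$ and $\xi=Z_p^Te_p/\sqrt n$. Given $e_p$, the vector $\xi$ has law $N(0,\Sigma\|e_p\|_2^2/n)$. By Gaussian, chi-square and binomial tail bounds, the following hold with probability $1-o(1)$:

- $\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/n}$ and $\|\xi\|_{\max}\le\log p$;
- $\sum_l\xi_l^2\le8N$ within every group;
- at least $p/3$ null coordinates have $\xi_l\ge0$, and at least $p/3$ have $\xi_l\le0$.

Fix such data and write $\pi$ for the posterior. Call a signal coordinate *quiet* if $|\xi_l|\le\delta b_0$. In each group, at most $\delta N$ coordinates fail to be quiet.

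Put $R=s_0\log p$, which is $o(n^{1/4})$, and define
$$\ell(\theta)=-\tfrac12\|\tilde X_p-Z_p\theta/\sqrt n\|_2^2,\qquad\Phi(\theta)=(z+\xi)^T\theta-\tfrac12\theta^T\Sigma\theta.$$
We have $\|\theta_0\|_1\le R/2$ and $R^2\sqrt{\log p/n}\to0$. Therefore
$$\ell(\theta)=\ell(0)+\Phi(\theta)+o(1)\quad\text{uniformly over }\|\theta\|_1\le R. \tag{4}$$

Let $\mathcal H$ be the complement of the event in (3). On $\mathcal H$ we have $\|\theta\|_1\le R$ and $w:=\alpha/d_p\in[1/W,W]$.

For a permutation $\sigma$ of the coordinates of $\theta$ and an event $\mathcal A$, exchangeability gives
$$\pi(\sigma\mathcal A)=\int_{\mathcal A}e^{w\{\ell(\sigma\theta)-\ell(\theta)\}}\,d\pi. \tag{5}$$

Call $\sigma$ *simple* if it moves only coordinates in a union of three groups, and this union can be split into five parts on each of which $\sigma$ is increasing.

### 4.2. Lemmas for the proof of Theorem 3.1

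**Lemma 4.1.** *Outside a set of posterior probability $o(1)$, every point of $\mathcal H$ has the following properties.*

*(a) Every signal coordinate with $|\theta_l|>n^{-1/4}$ satisfies*
$$\theta_l\{z_l+\xi_l-\tau(\mathsf G\theta)_l\}\ge\epsilon\theta_l^2+\frac{\log p}{4W}. \tag{6}$$

*(b) Every simple $\sigma$ satisfies $\Phi(\sigma\theta)-\Phi(\theta)\le42WN$.*

*Proof.* Let $\mathcal A_l\subseteq\mathcal H$ be the event that (a) fails at $l$. On this event, call a null coordinate $m$ *eligible* if $|\theta_m|\le n^{-1/4}$ and $\xi_m\theta_l\ge0$. There are at least $p/3-Rn^{1/4}\ge p/4$ eligible coordinates.

Transposing $l$ with an eligible $m$ changes $\Phi$ by
$$\xi_m\theta_l+\epsilon\theta_l^2-\theta_l\{z_l+\xi_l-\tau(\mathsf G\theta)_l\}+O(Rn^{-1/4})\ \ge\ -\frac{\log p}{4W}-o(1).$$
By (4), the integrand in (5) is at least $p^{-1/4}/2$. The transposed vector has $\ell_1$ norm at most $R$, and its $m$th entry exceeds $n^{-1/4}$ in absolute value. Summing (5) over $m$ gives
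$$\frac{p^{3/4}}8\,\pi(\mathcal A_l)\le\sum_m\pi\big(\|\theta\|_1\le R,\ |\theta_m|>n^{-1/4}\big)\le Rn^{1/4}.$$
Hence $\sum_l\pi(\mathcal A_l)\le8s_0Rn^{1/4}p^{-3/4}=o(1)$.

A simple permutation is determined by the three groups, the five parts and their images. There are thus at most $(4J)^3\,25^{12N}\le e^{40N}$ of them. For each one, (4) and (5) show that (b) fails on a subset of $\mathcal H$ of probability at most $e^{-41N}$. A union bound completes the proof. ∎

**Lemma 4.2.** *Let $\theta$ come from a point of $\mathcal H$ satisfying (a) and (b). There are a block $B$ and an integer $1\le k\le J$ with the following property. Whenever $\|\theta'-\theta\|_{\max}\le1$, every maximal independent subset of*
$$S=\{l\in B:\theta_l'\ge\delta Kkb_0\}$$
*has at least $\operatorname{ind}(G)-\rho N$ elements.*

*Proof.* Replace by zero all signal entries of $\theta$ with absolute value at most $n^{-1/4}$. This operation commutes with simple permutations and changes $\Phi$ by $O(Rn^{-1/4})=o(1)$. After it, three facts hold.

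- No simple permutation gains more than $43WN$.
- Nonzero reservoir entries still satisfy (6).
- Nonzero block entries satisfy (6) with its last term omitted.

*Step 1: locating a jump.* By (6), a quiet reservoir entry is either zero or satisfies
$$Kb_0\le\frac{\log p}{8Wz_l}\le\theta_l\le\frac{2z_l}{\epsilon}. \tag{7}$$
In particular, all quiet entries of $V_1$ vanish for large $n$.

Suppose each of $V_1,\dots,V_J$ had at least $2N$ zeros. Then the original vector would satisfy
$$\|\theta-\theta_0\|_1\ge Nb_0J^2=s_0b_0J/10>c_*s_0\log p,$$
which is impossible on $\mathcal H$. So there is $i<J$ such that $V_i$ has at least $2N$ zeros and $V_{i+1}$ has more than $2N$ nonzero entries.

Call an integer $k\in[1,2J-i]$ *rich* if $V_{i+k}$ has at least $N$ quiet entries that are at least $Kkb_0$. By (7), $k=1$ is rich. If $k$ is rich, then (7) and $K\ge8/\epsilon$ give $3k\le i$, so level $i+3k$ exists.

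Let $k$ be the largest rich integer, and put $b=kb_0$, $H=Kb$ and $z_0=ib_0$. Since $3k$ is not rich, we have the following three reservoirs.

| Reservoir | Value of $z_l$ | It has at least $N$ quiet entries |
|---|---|---|
| $V_i$ | $z_0$ | equal to $0$ |
| $V_{i+k}$ | $z_0+b$ | at least $H$ |
| $V_{i+3k}$ | $z_0+3b$ | in $[0,3H)$ |

Take $B=B_{i+2k}$, on which $z_l=\bar z:=z_0+2b$. Our constants satisfy
$$\delta bH>86W,\qquad\tau\delta H\ge6b,\qquad\delta H\ge2.$$

*Step 2: few vertices of $B$ are exceptional.* For $l\in B$, (6) gives $\epsilon|\theta_l|\le|\bar z+\xi_l-\tau(\mathsf G\theta)_l|$. Since $\|\mathsf G\|=3$,
$$(\epsilon-3\tau)\|\theta_B\|_2\le\bar z\sqrt N+\sqrt{8N},\qquad\text{so}\qquad\|\theta_B\|_2\le4\bar z\sqrt N/\epsilon.$$
By (6), a quiet negative entry requires $\tau(\mathsf G\theta)_l>\bar z/2$. The number of such entries is therefore at most
$$36\tau^2\|\theta_B\|_2^2/\bar z^2\le576\delta^2N\le\delta N.$$

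Let $E_1$ consist of the vertices of $B$ that are negative or not quiet, together with their neighbors. Then $|E_1|\le8\delta N$. Let $E_2=\{l\in B\setminus E_1:\theta_l>4H\}$.

Exchange the entries of $E_2$, in order, with quiet entries of $V_{i+3k}$ lying in $[0,3H)$. This permutation is simple, and it affects $\Phi$ as follows.

- Each exchange raises the linear term by at least $bH/2$.
- The sum of squares is unchanged.
- On every edge meeting $E_2$ both entries are nonnegative, so their product cannot increase.

Thus $|E_2|bH/2\le43WN$, and $|E_2|\le\delta N$.

Put $M=B\setminus(E_1\cup E_2)$. Every vertex of $M$ is quiet, has its entry in $[0,4H]$, and has only nonnegative neighbors. From a maximum independent set of $B$, delete $E_1\cup E_2$ and its neighbors. The remaining set $I^*\subseteq M$ satisfies $|I^*|\ge\operatorname{ind}(G)-36\delta N$.

*Step 3: a profitable permutation.* Let $I_0$ be a maximal independent subset of $S$, and suppose $|I_0|<\operatorname{ind}(G)-\rho N$. Put $I=I_0\cap M$ and $u=|I^*|-|I|$. Then $(\rho-36\delta)N\le u\le N$.

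Split $I^*$ into $I_1^*$ and $I_2^*$, of sizes $|I|$ and $u$. Choose a set $P\subseteq V_{i+k}$ of $u$ quiet coordinates with entries at least $H$. Choose a set $O\subseteq V_i$ of $|M\setminus I|$ quiet coordinates with zero entries. Move the entries by the increasing bijections
$$I\to I_1^*,\qquad P\to I_2^*,\qquad M\setminus I\to O,\qquad O\to(M\setminus I^*)\cup P.$$
This permutation is simple and preserves the sum of squares. On every edge meeting $M$, the product of the entries was nonnegative before the move and is zero after it. The changes in $\Phi$ are bounded as follows.

- Each entry moved from $P$ gains at least $(b-2\delta b)H\ge bH/2$.
- Each entry moved from $I$ loses at most $2\delta b\cdot4H=8\delta bH$.
- An entry moved from $l\in M\setminus S$ has $\theta_l\le2\delta H$. It loses at most $3b\theta_l\le6\delta bH$.
- An entry moved from $l\in(M\cap S)\setminus I$ also loses at most $3b\theta_l$. By maximality, $l$ has a neighbor $m\in I_0$, and $\theta_m\ge\delta H/2$. Clearing this edge gains $\tau\theta_l\theta_m\ge3b\theta_l$. Distinct vertices $l$ use distinct edges.

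The total gain is at least
$$\{(\rho-36\delta)/2-8\delta\}\,bHN\ge\delta bHN>43WN,$$
which is a contradiction. ∎

### 4.3. The reduction

Given $G$, simulate data from the model of Section 4.1 and run the weak sampler. The sampler reads polynomially many digits, and these can be generated in polynomial time with total variation error $o(1)$.

Let $\theta'=\sqrt n\,a'$. For every block and every $k\le J$, construct greedily a maximal independent subset of the set $S$ in Lemma 4.2. Return the largest one.

By (3) and Lemmas 4.1 and 4.2, with probability at least $1/2-o(1)$ this is an independent set of $G$ of size at least $\operatorname{ind}(G)-\rho N$. Repeating and keeping the best result raises the success probability above $2/3$. By (IS), $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5. Proof of Theorem 3.2

Let $G$ be 3-regular on $[N]=\{1,\dots,N\}$, with adjacency matrix $\mathsf G$. Choose $n$ with $s_0=N$. For a small rational constant $\tau>0$, put
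$$\Gamma=I+\tau\mathsf G,\qquad\omega=(c_2+1)\log p-\log N,\qquad v=\sqrt{2\omega(1+\tau)/\alpha}.$$
Take $\Sigma=\operatorname{diag}(\Gamma,I)$ and $d_{0p}=1$. Let $\theta_0=\sqrt n\,a_{0p}$ equal $v/(1+3\tau)$ on $[N]$ and zero elsewhere, so that $\Sigma\theta_0=v\mathbf 1_{[N]}$. As in Section 4.1, this model belongs to $\mathcal U$. Define $\hat\Sigma$ and $\xi$ as there.

*Null coordinates are excluded.* We adapt the beta moment calculation of Lee et al. (2019). Let $S\subseteq[N]$, and let $U$ be a set of $u\ge1$ null coordinates with $|S|+u\le R_p$. Given $\tilde X_p$ and the first $N$ columns,
$$\mathrm{RSS}_{S\cup U}/\mathrm{RSS}_S\sim\mathrm{Beta}(a,u/2),\qquad a=(n-|S|-u)/2.$$
Put $t=(\alpha n+\nu_0)/2$. Since $a-t\ge(1-\alpha)n/4$ for large $n$, the moment of order $-t$ equals
$$\frac{\mathrm B(a-t,u/2)}{\mathrm B(a,u/2)}\le C^u,$$
where $\mathrm B$ is the beta function. Adding $2\nu_0'/\alpha$ to both sums of squares only moves their ratio toward one.

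Summed over all $U$ of size $u$, the ratios of the binomial factors in (1) total at most $\binom{|S|+u}{u}\le n^u$. Now average over $S$ under the posterior restricted to subsets of $[N]$, which depends only on the conditioning variables. This gives
$$\mathbb E_0\,\pi_\alpha(S\not\subseteq[N]\mid\mathbf X_n)\le\sum_{u\ge1}(Cn/p^{c_2})^u=o(1).$$

*The posterior on subsets of $[N]$.* With probability $1-o(1)$,
$$\|\hat\Sigma_{[N][N]}-\Gamma\|\le n^{-1/4},\qquad\|\xi_{[N]}\|_2^2\le8N,\qquad\|\tilde X_p\|_2^2=n\{1+O(n^{-1/4})\}.$$
Then, uniformly in $S\subseteq[N]$,
$$\|\tilde X_p\|_2^2-\mathrm{RSS}_S=(\hat\Sigma\theta_0+\xi)_S^T\hat\Sigma_{SS}^{-1}(\hat\Sigma\theta_0+\xi)_S=v^2\mathbf 1^T\Gamma_{SS}^{-1}\mathbf 1+O(N\sqrt{\log p}).$$
Let $e(S)$ be the number of edges inside $S$. The Neumann series gives
$$\mathbf 1^T\Gamma_{SS}^{-1}\mathbf 1=|S|-2\tau e(S)+O(\tau^2N),$$
with a universal constant. Also $\log\binom{p-1}{|S|}=|S|\log(p/N)+O(N)$. Expanding the logarithm of (1), we obtain
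$$\log\pi_\alpha(S\mid\mathbf X_n)=\text{const}+\omega\tau\{f(S)+O(\tau N)\}+O(N\sqrt{\log p}),$$
where $f(S)=|S|-2e(S)$.

Deleting one endpoint of each edge in $S$ shows that $|S|-e(S)\le\operatorname{ind}(G)$. Hence $\max f=\operatorname{ind}(G)$. There are only $2^N$ subsets and $\omega\ge2\log p$. For small enough $\tau$, the posterior therefore concentrates on
$$f(S)\ge\operatorname{ind}(G)-\rho N/4. \tag{8}$$

Any set satisfying (8) yields, by the same deletion, an independent set of size at least $\operatorname{ind}(G)-\rho N/4$. The first claim follows as in Section 4.3.

Such a set also has $e(S)\le\rho N/4$, and so $\big||S|-\operatorname{ind}(G)\big|\le\rho N/4$. The sum of the first $N$ inclusion probabilities is thus within $\rho N/4+o(N)$ of $\operatorname{ind}(G)$. With $\rho_0=\rho/4$, the second claim follows from (IS). ∎

## 6. Proof of Theorem 3.3

Put $\mu=\alpha\epsilon_0^2/8$ and $L=8\alpha/\epsilon_0^2$. Fix a rational $h$ with
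$$0<h\le(2L-\mu/2)^{-1/2}-(2L)^{-1/2}.$$
Constants $C,C_0,C_1$ depend only on $\alpha$, $\epsilon_0$ and $h$. We take $\Lambda$ sufficiently large and $c$ sufficiently small in terms of them.

We use the Brascamp–Lieb (1976) inequality in the following form. If $P\succ0$ and $V(x)-x^TPx/2$ is convex, then the density proportional to $e^{-V}$ has covariance at most $P^{-1}$.

### 6.1. Laws on a fine lattice

**Lemma 6.1.** *Let $\mu I\preceq Q\prec2LI$ and $b\in\mathbb R^m$. Let*
$$\nu(\theta)\propto\exp\big(-\tfrac12\theta^TQ\theta+b^T\theta-\lambda\|\theta\|_1\big),\qquad\theta\in h\mathbb Z^m.$$
*Then $\operatorname{Cov}_\nu(\theta)\preceq(Q-\frac\mu2I)^{-1}$. Moreover, the random-scan Gibbs sampler for $\nu$ has spectral gap at least $\mu/(5Lm)$.*

*Proof.* *One dimension.* Let $g(x)=\exp(-Lx^2+tx-\lambda|x|)$. A variable $Y$ with density proportional to $g$ has variance at most $1/(2L)$.

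For $u\in[0,h]$, let $k_u$ have probabilities proportional to $g(kh+u)$ on $\mathbb Z$. By log-concavity, $k_u$ is stochastically decreasing in $u$, and $k_h$ has the law of $k_0-1$. The quantile coupling therefore gives $k_0-1\le k_u\le k_0$.

Draw $u$ independently from the law of $Y\bmod h$. Then $hk_u+u$ has the law of $Y$ and lies within $h$ of $hk_0$. Consequently the function $\psi(t)=\log\sum_kg(kh)$ satisfies
$$\psi''(t)=\operatorname{Var}(hk_0)\le\{(2L)^{-1/2}+h\}^2\le\eta:=(2L-\mu/2)^{-1}.$$

*Covariance.* Put $B=2LI-Q\succ0$, and draw $v\mid\theta\sim N(B\theta,B)$. The marginal density of $v$ is proportional to
$$\exp\Big\{-\tfrac12v^TB^{-1}v+\sum_l\psi(b_l+v_l)\Big\}.$$
Since $B^{-1}\succ\eta I$, the Brascamp–Lieb inequality gives
$$B+B\operatorname{Cov}(\theta)B=\operatorname{Cov}(v)\preceq(B^{-1}-\eta I)^{-1}.$$
Rearranging, $\operatorname{Cov}(\theta)\preceq(\eta^{-1}I-B)^{-1}=(Q-\frac\mu2I)^{-1}$.

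*Spectral gap.* Observe $Y_t=tB^{1/2}\theta+\beta_t$ for $0\le t\le1$, where $\beta$ is an independent Brownian motion. The conditional law $\nu_t$ of $\theta$ has the form of $\nu$, with $Q+tB$ in place of $Q$. In particular, $\nu_1$ is a product measure.

For bounded $f$, the filtering equation gives
$$\frac d{dt}\mathbb E\operatorname{Var}_{\nu_t}f=-\mathbb E\big\|B^{1/2}\operatorname{Cov}_{\nu_t}(\theta,f)\big\|_2^2\ge-\frac{2L}{\mu/2+2Lt}\,\mathbb E\operatorname{Var}_{\nu_t}f.$$
The inequality uses Cauchy–Schwarz and the covariance bound for $\nu_t$. Integrating, $\mathbb E\operatorname{Var}_{\nu_1}f\ge\frac{\mu}{5L}\operatorname{Var}_\nu f$.

The Efron–Stein inequality for $\nu_1$ and the law of total variance give
$$\mathbb E\operatorname{Var}_{\nu_1}f\le\sum_l\mathbb E_\nu\operatorname{Var}_\nu(f\mid\theta_{-l}).$$
The right side is $m$ times the Dirichlet form of the Gibbs sampler. ∎

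### 6.2. Posterior contraction

Use the notation of Section 3.3, with $\theta_0=\sqrt n\,a_{0j}$. Let $k_n=\lfloor c'n/\log p\rfloor$ for a small universal $c'$. Gaussian singular value bounds, Gaussian tail bounds and a union bound show that, with probability $1-o(1)$,
$$\mu\|v\|_2^2\le\|Xv\|_2^2\le L\|v\|_2^2\ \text{ if }\|v\|_0\le k_n,\qquad\|r(\theta_0)\|_{\max}\le\lambda/8,\qquad\|y\|_2^2\le Ln. \tag{9}$$
These hold simultaneously for all $j$ and all $d_j\in[\epsilon_0,\epsilon_0^{-1}]$. Fix such data, and fix $j$ and $d_j$. The ratio $k_n/s_0$ is as large as needed when $c$ is small.

Let $\hat\theta$ minimize $F$ over $\mathbb R^{j-1}$, and put $v=\hat\theta-\theta_0$. Let $S$ be the support of $\theta_0$. From $F(\hat\theta)\le F(\theta_0)$,
$$\tfrac12\|Xv\|_2^2\le\tfrac98\lambda\|v_S\|_1-\tfrac78\lambda\|v_{S^c}\|_1.$$
In particular, $\|v\|_1\le3\sqrt{s_0}\|v\|_2$. Splitting $v$ into blocks of $k_n$ entries in decreasing order of size gives
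$$\|Xv\|_2\ge\sqrt\mu\|v\|_2-2\sqrt{L/k_n}\,\|v\|_1\ge\tfrac12\sqrt\mu\|v\|_2.$$
These yield the usual Lasso bounds
$$\|Xv\|_2^2\le Cs_0\lambda^2,\qquad\|v\|_1\le Cs_0\lambda. \tag{10}$$

Let $\hat r=r(\hat\theta)$ and $T_0=\{l:|\hat r_l|>\lambda/4\}$. Any $U\subseteq T_0$ with $|U|\le k_n$ satisfies
$$|U|\lambda^2/64\le\|X_U^TXv\|_2^2\le L\|Xv\|_2^2.$$
Hence $|T_0|\le C_0s_0$.

The optimality conditions are $\|\hat r\|_{\max}\le\lambda$ and $\hat r^T\hat\theta=\lambda\|\hat\theta\|_1$. They give
$$\Delta(\theta):=F(\theta)-F(\hat\theta)=\tfrac12\|X(\theta-\hat\theta)\|_2^2+\sum_l(\lambda|\theta_l|-\hat r_l\theta_l)\ \ge\ \tfrac12\|X(\theta-\hat\theta)\|_2^2+\tfrac34\lambda\|\theta_{T_0^c}\|_1. \tag{11}$$
In particular $\|r(\tilde\theta)-\hat r\|_{\max}\le\sqrt{2L}$, so $\operatorname{supp}\hat\theta\subseteq\hat T\subseteq T_0$.

For $T\supseteq\hat T$, let $\mathcal Z_T$ be the sum of $e^{-\Delta}$ over lattice vectors supported in $T$, and let $\pi_T$ be the corresponding law. We omit the subscript when $T$ contains all coordinates. For a suitable $C_1$,
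$$e^{-C_1s_0}\le\mathcal Z_T\le\mathcal Z\le\sum_\theta e^{-\Delta(\theta)/2}\le e^{C_1s_0}. \tag{12}$$
For the first inequality, round $\hat\theta$ toward zero to a lattice point, where $\Delta\le Lh^2|T_0|/2$. For the last, use (11) and fix $\theta_{T_0^c}$. By (9), the sum over $\theta_{T_0}$ contributes at most $(1+\sqrt{4\pi/\mu}/h)^{|T_0|}$. The remaining sum of $e^{-3\lambda\|\theta_{T_0^c}\|_1/8}$ is at most $2$.

Put $\Delta_0=4C_1s_0+20\log p$. By (12),
$$\pi_T(\Delta>\Delta_0)\le p^{-10}\qquad\text{for every }T\supseteq\hat T. \tag{13}$$
Consider a lattice vector with $\Delta(\theta)\le\Delta_0$. By (9) and (11),
$$\|\theta_{T_0^c}\|_0\le\frac{4\Delta_0}{3\lambda h}\le s_0,\qquad\#\{l\notin T_0:|r_l(\theta)|>\lambda/2\}\le\frac{32L\Delta_0}{\lambda^2}\le s_0. \tag{14}$$
It follows that $\|\theta-\hat\theta\|_1\le\{2(C_0+1)s_0\Delta_0/\mu\}^{1/2}$. Together with (10), this gives $\|\theta-\theta_0\|_1\le C^*s_0\log p$.

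Integrating (13) over $d_j$ and summing over the rows proves the contraction statement.

### 6.3. Sampling given the variance

Call $T$ *admissible* if $T\supseteq\hat T$ and $|T|\le|T_0|+s_0$. Put $Q=X^TX$ and $\bar r(T)=\mathbb E_{\pi_T}r(\theta)$.

For admissible $T$, Lemma 6.1 applies to $\pi_T$ and to all its exponential tilts. Thus, for every vector $u$,
$$\log\mathbb E_{\pi_T}e^{u^T\{r(\theta)-\bar r(T)\}}\le\tfrac12(Qu)_T^T\big(Q_{TT}-\tfrac\mu2I\big)^{-1}(Qu)_T\le\|Xu\|_2^2. \tag{15}$$
Chernoff's bound then gives
$$\pi_T\big(\|r(\theta)-\bar r(T)\|_{\max}>\lambda/16\big)\le p^{-10}. \tag{16}$$

**Lemma 6.2.** *If $T$ is admissible and $|\bar r_l(T)|\le3\lambda/4$ for all $l\notin T$, then $\mathcal Z_T\ge(1-2p^{-10})\mathcal Z$.*

*Proof.* Let $u$ be a nonzero lattice vector supported outside $T$, with $\|u\|_0\le|T_0|+s_0$. By (9), $Q-\frac\mu2I$ is positive definite on $T\cup\operatorname{supp}u$. Taking a Schur complement shows that the middle expression in (15) is at most $\frac12\|Xu\|_2^2$. Hence
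$$\frac{\pi(\theta_{T^c}=u)}{\pi(\theta_{T^c}=0)}=e^{-\lambda\|u\|_1-\|Xu\|_2^2/2}\,\mathbb E_{\pi_T}e^{u^Tr(\theta)}\le e^{-\lambda\|u\|_1/4}.$$
The sum over these $u$ is at most $(1+4e^{-\lambda h/4})^p-1\le p^{-10}$. By (13) and (14), vectors with larger support have total mass at most $p^{-10}$. ∎

**Lemma 6.3.** *Let $T$ be admissible. Draw $\theta\sim\pi_T$ and set $T'=\hat T\cup\{l:|r_l(\theta)|>\lambda/2\}$. With probability at least $1-2p^{-10}$, the set $T'$ is admissible, $\mathcal Z_{T'}\ge(1-2p^{-10})\mathcal Z_T$, and*
$$\mathcal Z_{T'}\ge(1-2p^{-10})\mathcal Z\qquad\text{or}\qquad\mathcal Z_{T'}\ge e\,\mathcal Z_T. \tag{17}$$

*Proof.* Exclude the events in (13) and (16). Then $T'$ is admissible by (14), and $|\bar r_l(T)|\le9\lambda/16$ for every $l\notin T'$. Fix such a set $T'$.

Suppose a lattice vector $\vartheta$ has $\vartheta_l\ne0$ and $|r_l(\vartheta)|\le5\lambda/8$. Moving $\vartheta_l$ one step toward zero lowers $F$ by at least
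$$3\lambda h/8-Lh^2/2\ge\lambda h/4.$$
For each sign of $\vartheta_l$, this move is injective. Together with (16), we obtain
$$\pi_T(\operatorname{supp}\vartheta\not\subseteq T')\le p^{-10}+2pe^{-\lambda h/4}\le2p^{-10}.$$
Thus $\mathcal Z_{T'}\ge\mathcal Z_{T\cap T'}\ge(1-2p^{-10})\mathcal Z_T$.

If Lemma 6.2 applies to $T'$, the first alternative in (17) holds. Otherwise, some $l\notin T'$ has $|\bar r_l(T')|>3\lambda/4$. Consider
$$\mathcal A=\{\vartheta:\operatorname{supp}\vartheta\subseteq T\cap T',\ |r_l(\vartheta)|\le5\lambda/8\}.$$
We have $\pi_T(\mathcal A)\ge1/2$, while (16) for $T'$ gives $\pi_{T'}(\mathcal A)\le p^{-10}$. Therefore
$$\mathcal Z_{T'}/\mathcal Z_T=\pi_T(\mathcal A)/\pi_{T'}(\mathcal A)\ge e.\qquad∎$$

First suppose that the algorithm draws exactly from $\pi_T$ in each round, and that the conclusion of Lemma 6.3 holds each time. By (12) and $2C_1s_0<n$, the second alternative in (17) cannot hold in all of the first $n$ rounds. Once the first alternative holds, each later round loses at most a factor $1-2p^{-10}$. The set used in round $n+1$ thus satisfies $\mathcal Z_T/\mathcal Z\ge1-2(n+1)p^{-10}$.

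It remains to replace exact draws by Gibbs updates. By (9), $\pi_T(0)\ge\frac12e^{-Ln/2}$. The Gibbs kernel is reversible and positive semidefinite. By Lemma 6.1, after $t$ updates from zero its total variation error is at most
$$\pi_T(0)^{-1/2}\exp\{-t\mu/(5L|T|)\}.$$
This is below $p^{-10}$ for $t=Cn^2$. Adding all the errors, the output is within total variation distance $p^{-8}$ of the conditional posterior.

### 6.4. Sampling the variance

Put $w=1/d_j$ and $\mathrm{RSS}(\theta)=\|\tilde X_j-Z_j\theta/\sqrt n\|_2^2$. The logarithm $\phi$ of the marginal posterior density of $w$ satisfies
$$\phi'(w)=\frac{\alpha n}{2w}-\frac\alpha2\,\mathbb E(\mathrm{RSS}\mid w,\mathbf X_n).$$
Comparison with $\theta=0$ gives
$$\pi(\mathrm{RSS}>x\mid w)\le2e^{Ln/2-\alpha\epsilon_0x/2}.$$
Hence $\phi'=O(n)$ and $\phi''=O(n^2)$. The conditional law of $\theta$ is also $O(n)$-Lipschitz in $w$ in total variation.

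Take a grid of mesh at most $p^{-6}$, with polynomially many points. At each point, average $\min(\mathrm{RSS},Cn)$ over polynomially many independent runs of the conditional sampler. By Hoeffding's inequality, this estimates $\phi'$ within $p^{-4}$ at all grid points, except with probability $p^{-4}$.

Riemann sums then give $\phi$, up to an additive constant, with uniform error $O(p^{-4})$. Draw a grid value of $w$ with the resulting weights and run the conditional sampler. The law of the output is within $O(p^{-4})$ of the marginal posterior of $a_j$. The rows are independent under the posterior, so the total error for $A$ is at most $p^{-2}$.

Finally, all steps can be carried out with finite precision.

- The bounds (9) hold with slack, so they survive rounding the data to $p$ binary places. Both posteriors concentrate on $\|\theta\|_1\le p^3$, where the rounding changes the log-likelihood by an exponentially small amount.
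- The first step of the sampler is an approximate convex quadratic program.
- Each Gibbs update is a one-dimensional lattice law with an explicit mode and Gaussian tails. It can be truncated and sampled with exponentially small error in polynomial time.

This completes the proof of Theorem 3.3. ∎
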